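\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathbb{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\NE}{\mathrm{NE}}

\title{Aspirations and Evolutionary Fragility:\\ A Short Proof for Finite, Identifiable Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent He and Libgober (2025) give conditions under which a correctly specified population can be invaded by agents who learn within a misspecified model, but not by agents with one fixed belief. We give a short proof of their theorem for finite games with observed strategies and identifiable situations, keeping their assumptions that each situation has a symmetric Nash equilibrium and a unique Stackelberg strategy. Our entrants are right about the profile they play against the residents and value every other profile at an aspiration level. An exact fit to the data then determines their belief, and no perturbation argument is needed. The construction drops two of the original hypotheses, and it covers games with best-response ties in which the original entrant model fails to invade. Two examples show that the non-invasion half of the theorem is false without a finite strategy space or without situation identifiability.
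\end{abstract}

\section{Introduction}

A wrong belief can pay in a game, because it commits its holder to behavior that opponents must accommodate. When the game varies, the useful commitment varies with it. \citet{HL}, henceforth HL, show that learning within a misspecified model can supply a different commitment for each game. Their Theorem 1 gives conditions under which such learners invade a correctly specified population while no agent with a fixed belief can.

How much work does it take to make the learners draw the intended inference? Most of the effort in HL's invasion argument goes into excluding unintended beliefs. We show that a different entrant model removes this difficulty. The resulting proof, in Appendix \ref{app:proof}, uses no result from HL.

\subsection{Summary of the Argument}

HL's entrants entertain one conjecture per situation, and each conjecture says that the opponent's strategy is irrelevant. The conjectures are perturbed so that they have full support and never tie in fit, which excludes mixed beliefs. The perturbation must also be small enough to preserve optimal strategies and comparisons of fit. Beliefs meant for the wrong situation are then excluded by contradiction, using the strategies they induce and a condition called Stackelberg identifiability.

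We use one conjecture for each situation \emph{and strategy profile}. It is correct at that profile, and it promises a fixed aspiration payoff everywhere else. Whatever happens in matches against residents, exactly one conjecture fits those matches perfectly, so rare entrants adopt it. They are then content with their strategy if and only if it meets the aspiration. We put the aspiration just below the best payoff attainable against a best-responding opponent, so they earn that payoff in every equilibrium. There are no ties to break, and the belief is determined before optimal behavior is considered.

For the half of the theorem about fixed beliefs, we keep HL's idea of separating two convex sets. We shorten it to one first-order condition and finitely many strict inequalities.

\subsection{Scope of the Result}

Our invasion result is stronger than HL's. It needs neither Stackelberg identifiability nor unique best responses to the Stackelberg strategies. It also handles a case that their statement includes but their construction misses: with ties in best responses, their Stackelberg payoff can be \emph{below} the best Nash payoff in some situations (Section \ref{sec:example}).

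The non-invasion result calls for a qualification. HL announce a finite strategy space and impose identifiability in the text before their theorem, but the theorem repeats these conditions only in its first part. We use finiteness and situation identifiability in both parts. Read without either of them, the second part is false (Section \ref{sec:needed}).\footnote{All comparisons refer to the September 2025 arXiv version of HL.}

\subsection{Related Literature}

The framework and the theorem are due to HL. Their working paper \citep{HLwp} uses the same ``illusion of control'' entrants, and we know of no other proof. Their equilibrium concept builds on \citet{Berk} and \citet{EP}. \citet{FLa} study the selection of misspecified models in single-agent problems. The evolutionary value of commitment is a theme of the literature on preference evolution,\footnote{See \citet{DEY} and the survey by \citet{RS}.} and \citet{vSZ} analyze how a leader's payoff depends on the follower's tie-breaking.

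Our construction borrows several familiar ideas. Aspiration levels go back to \citet{Simon}, and \citet{GS} evaluate untried acts at the aspiration level. \citet{TT} use the observation that an aspiration between the best and second-best payoffs makes satisficing equivalent to optimizing. Beliefs that are correct on the path of play and possibly wrong elsewhere define self-confirming equilibrium \citep{FLe}. In \citet{Nyarko}, an action fails to be a steady state because its own data make another action look better. Our contribution is to combine these ideas into an entrant model. The nearest-point argument in the second part is the classical proof of separation, as in \citet{vNM}.

\section{Environment and Stability Concept}

We recall HL's definitions for environments with strategic certainty, which is the setting of their theorem.

\subsection{Primitives and Models}

Agents are matched in pairs to play a symmetric game with a finite strategy set $\A$. The game depends on an unobserved \emph{situation} $G$ from a finite set $\cG$. An agent who plays $a$ against $r$ receives a consequence $y\in\mathbb{Y}$ with distribution $F^{\bullet}(a,r,G)$ and gets utility $\pi(y)$. The space $\mathbb{Y}$ need not be finite. All distributions of consequences have densities with respect to a common measure and have finite expected utility. Write
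\[
U_G(a,r):=\mathbb{E}_{y\sim F^{\bullet}(a,r,G)}[\pi(y)],\qquad \BR_G(a):=\arg\max_{r\in\A}U_G(r,a).
\]
We call the finitely many $F^{\bullet}(a,r,G)$ the \emph{true distributions}, and the numbers $U_G(a,r)$ the \emph{true payoffs}.

A \emph{conjecture} is a map $F:\A^2\to\Delta(\mathbb{Y})$, and a \emph{model} is a set $\cF$ of conjectures. A \emph{singleton} model has one element. The \emph{minimal correctly specified} model is $\cF^{\bullet}:=\{F^{\bullet}(\cdot,\cdot,G):G\in\cG\}$. The residents (group A) have model $\cF_A=\cF^{\bullet}$ and population share $p_A=1-\epsilon$. The entrants (group B) have model $\cF_B$ and share $p_B=\epsilon\in(0,1)$.

\emph{Strategic certainty} means that agents observe their opponents' strategies and that a support condition holds: if $y$ has positive density under some $F^{\bullet}(a,r,G)$, then it has positive density under $F(a,r')$ for all $r'\in\A$ and $F\in\cF_A\cup\cF_B$.\footnote{HL write a model as $\A^2\times\cF$, where the first factor holds conjectures about opponents' strategies. Following their Section 2.4, we take these to be correct and omit them.}

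\subsection{Equilibrium Zeitgeists and Fragility}

For distributions $P,Q$ with densities $\phi,\psi$, the Kullback--Leibler divergence is $D(P\,\|\,Q):=\int\phi\ln(\phi/\psi)$. It is zero if $P=Q$ and strictly positive, possibly infinite, otherwise.

\begin{defn}
An \emph{equilibrium zeitgeist (EZ)} specifies, separately for each situation $G$, a belief $\mu_g\in\Delta(\cF_g)$ for each group $g$ and a strategy $a_{gh}\in\A$ for group $g$ to use against each group $h$. The strategy $a_{gh}$ must maximize expected utility against $a_{hg}$ under $\mu_g$. The belief $\mu_g$ must be supported on the conjectures $F\in\cF_g$ that minimize
\begin{equation}\label{eq:fit}
\sum_{h\in\{A,B\}}p_h\,D\bigl(F^{\bullet}(a_{gh},a_{hg},G)\,\big\|\,F(a_{gh},a_{hg})\bigr).
\end{equation}
\end{defn}

We suppress the dependence of beliefs and strategies on $G$. Given $q\in\Delta(\cG)$, the \emph{fitness} of group $g$ is $\sum_G q_G\sum_h p_h\,U_G(a_{gh},a_{hg})$.

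\begin{defn}
The model $\cF^{\bullet}$ is \emph{evolutionarily fragile} against $\cF_B$ under $q$ if, for all sufficiently small $\epsilon>0$, an EZ exists and the entrants have strictly higher fitness than the residents in every EZ.
\end{defn}

\subsection{Benchmarks and Identifiability}

Suppose every situation has a symmetric Nash equilibrium in $\A\times\A$. Define
\[
v_G^{\NE}:=\max_{a:\,a\in\BR_G(a)}U_G(a,a),\qquad
\bar v_G:=\max_{a}\min_{r\in\BR_G(a)}U_G(a,r),
\]
\[
v_G^{*}:=\max_{a}\max_{r\in\BR_G(a)}U_G(a,r).
\]
The first is the best symmetric Nash payoff. The second is HL's Stackelberg payoff, and a strategy $a$ that attains it is a \emph{Stackelberg strategy}. The third resolves the follower's ties in the leader's favor. From the definitions, $v_G^{*}\ge\bar v_G$ and $v_G^{*}\ge v_G^{\NE}$.

\begin{defn}
\emph{Situation identifiability} holds if $F^{\bullet}(a,r,G)\neq F^{\bullet}(a,r,G')$ for all $a,r\in\A$ and all $G\ne G'$.
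\end{defn}

HL assume that each situation has a unique Stackelberg strategy $\bar a_G$, and we keep this assumption for the invasion result. We do not use two of their other assumptions. One is that each $\bar a_G$ has a unique best response in every situation. The other is \emph{Stackelberg identifiability}: playing $\bar a_G$ against a best-responding opponent generates a different distribution of consequences in $G$ than in any other situation.

\section{Illustrative Example}\label{sec:example}

Let $\A=\{1,2,3\}$, $\cG=\{1,2\}$, $\mathbb{Y}=\mathbb{R}$ and $\pi(y)=y$. In situation $G$, consequences are normal with variance $G$ and mean $U_G(a,r)$. With rows indexing the agent's own strategy,
\[
U_1=\begin{pmatrix}3&0&0\\3&1&1\\0&0&0\end{pmatrix},\qquad
U_2=\begin{pmatrix}1&0&3\\0&0&2\\0&1&0\end{pmatrix}.
\]
The best responses to strategies $1,2,3$ are $\{1,2\},\{2\},\{2\}$ in situation 1 and $\{1\},\{3\},\{1\}$ in situation 2. Hence
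\[
v^{\NE}=(3,1),\qquad \bar v=(1,2),\qquad v^{*}=(3,2).
\]
Strategy 2 is the unique Stackelberg strategy in both situations, and it always has a unique best response. The unequal variances give both identifiability conditions. Since $v_2^{\NE}<\bar v_2$, all of HL's hypotheses for invasion hold. We make two observations.

\medskip
\noindent\textbf{(1) Committing to the Stackelberg strategy is not enough.} HL's entrants play strategy 2. If the situations are equally likely, they average $3/2$ against residents, while residents can average $2$ against each other. So these entrants do not invade. HL's final payoff comparison needs $\bar v_G\ge v_G^{\NE}$ in every situation, and the tie in situation 1 overturns this inequality.

\medskip
\noindent\textbf{(2) An aspiration is enough.} Suppose entrants understand the profile they play against residents, but think every other profile pays $2.5$ in situation 1 and $1.5$ in situation 2. In situation 1 the profile $(2,2)$ cannot persist, because the entrant earns $1$ and expects $2.5$ from deviating. Among the profiles at which the resident best responds, only $(1,1)$ survives in situation 1, and only $(2,3)$ survives in situation 2. The entrants therefore earn $v^{*}=(3,2)$, which beats $v^{\NE}$ under every full-support $q$. The proof of Theorem \ref{thm:main} shows that inference within a single model can produce these beliefs.

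\section{Invasion With and Without Inference}

\subsection{When Do Entrants Need to Learn?}

A singleton model affects play only through its subjective best-response correspondence $b:\A\rightrightarrows\A$. For any nonempty-valued correspondence $b$, let
\[
v_G^{b}:=\inf\{U_G(a,r):a\in b(r),\ r\in\BR_G(a)\},
\]
with HL's convention that $v_G^{b}=-\infty$ if there is no such profile. Let $V\subseteq\mathbb{R}^{\cG}$ be the set of those vectors $v^{b}=(v_G^b)_{G\in\cG}$ whose coordinates are all finite.\footnote{HL take the convex hull of all the vectors $v^b$. The hypothesis of Part 2 is the same either way, because a combination that gives positive weight to a vector with a coordinate $-\infty$ cannot dominate $v^{\NE}$.}

\begin{thm}\label{thm:main}
Consider an environment with strategic certainty, finitely many strategies and situations, a symmetric Nash equilibrium in every situation, and situation identifiability.
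\begin{enumerate}
\item Suppose each situation has a unique Stackelberg strategy, and $v_G^{\NE}<v_G^{*}$ for some $G$ (as holds whenever $v_G^{\NE}<\bar v_G$). Then there is a finite model against which $\cF^{\bullet}$ is evolutionarily fragile under every full-support $q\in\Delta(\cG)$.
\item Suppose no point $u$ in the convex hull of $V$ has $u_G\ge v_G^{\NE}$ for all $G$. Then there is a full-support $q\in\Delta(\cG)$ under which $\cF^{\bullet}$ is not evolutionarily fragile against any singleton model.
\end{enumerate}
Without situation identifiability, Part 2 remains true for the singleton models whose vector $v^{b}$ is finite.
\end{thm}

When they are rare, the entrants of Part 1 earn exactly $v_G^{*}$ against residents, in every situation of every EZ. No entrant can earn more against opponents who know the situation and best respond.

Their aspiration is represented by a mixture $Q_G$ of all the true distributions, with expected utility slightly below $v_G^{*}$. This one choice serves three purposes. It rejects exactly the true payoffs below $v_G^{*}$. It never fits the data perfectly, because its expected utility is not a true payoff. It also keeps divergences finite, so the rare matches between entrants cannot overturn what they learn from residents.

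\subsection{Why Part 2 Needs Identifiability and Finiteness}\label{sec:needed}

HL's proof of Part 2 asserts that no EZ exists when some $v_G^b=-\infty$. This is true if residents know the situation. Otherwise they may sustain an EZ by mistaking one situation for another.

In both examples below, $\cG=\{1,2\}$, $\pi(y)=y$, and consequences are normal with mean $U_G(a,r)$. The verifications are in Appendices \ref{app:ident} and \ref{app:infinite}, and the proof of Theorem \ref{thm:main} does not depend on them.

\begin{example}\label{ex:ident}
Let $\A=\{1,2,3,4\}$, let the variance be $1$ in both situations, and let
\[
U_1=\begin{pmatrix}2&0&0&5\\0&3&0&0\\0&0&0&4\\0&0&1&0\end{pmatrix},\qquad
U_2=\begin{pmatrix}2&0&2&5\\0&1&0&0\\0&0&0&4\\0&0&1&0\end{pmatrix}.
\]
Every hypothesis of Part 2 holds except situation identifiability. Yet there is a singleton model against which $\cF^{\bullet}$ is evolutionarily fragile under every $q$.
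\end{example}

With infinitely many strategies, the problem is that every separating vector may give some situation zero weight.

\begin{example}\label{ex:infinite}
Let $\A=\{\alpha,\beta,\gamma\}\cup(0,1]$, and let the variance be $G$ in situation $G$. Write $U=(U_1,U_2)$ and, for $t\in(0,1]$, set
\begin{gather*}
U(\alpha,\alpha)=(0,-1),\qquad U(\beta,\beta)=(-1,0),\qquad U(\alpha,\gamma)=(2,2),\\
U(t,\gamma)=(t,-t^2),\qquad U(\gamma,t)=(0,0).
\end{gather*}
All other profiles pay $(-2,-2)$. Every hypothesis of Part 2 holds except finiteness of $\A$. Yet under each full-support $q$, the model $\cF^{\bullet}$ is evolutionarily fragile against some singleton model.
\end{example}

\section{Concluding Discussion}

The proof is shorter because the entrant model is larger. It has $|\A|^2|\cG|$ conjectures where HL's has $|\cG|$, and the extra conjectures guarantee an exact fit at every profile. The psychology also differs. HL's entrants think their opponent is irrelevant, while ours think that a good payoff is available elsewhere.

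Our model works by eliminating unsatisfactory steady states. It therefore relies on the definition of an EZ, in which each group uses one element of $\A$ against each group. Like the original theorem, our result concerns steady states and makes no claim that learning converges to them.

\begin{thebibliography}{99}\small

\bibitem[Berk(1966)]{Berk}
Berk, R.~H. (1966): ``Limiting Behavior of Posterior Distributions When the Model Is Incorrect,'' \emph{Annals of Mathematical Statistics}, 37, 51--58.

\bibitem[Dekel et~al.(2007)]{DEY}
Dekel, E., J.~C. Ely, and O. Yilankaya (2007): ``Evolution of Preferences,'' \emph{Review of Economic Studies}, 74, 685--704.

\bibitem[Esponda and Pouzo(2016)]{EP}
Esponda, I. and D. Pouzo (2016): ``Berk--Nash Equilibrium: A Framework for Modeling Agents with Misspecified Models,'' \emph{Econometrica}, 84, 1093--1130.

\bibitem[Fudenberg and Lanzani(2023)]{FLa}
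Fudenberg, D. and G. Lanzani (2023): ``Which Misspecifications Persist?'' \emph{Theoretical Economics}, 18, 1271--1315.

\bibitem[Fudenberg and Levine(1993)]{FLe}
Fudenberg, D. and D.~K. Levine (1993): ``Self-Confirming Equilibrium,'' \emph{Econometrica}, 61, 523--545.

\bibitem[Gilboa and Schmeidler(1995)]{GS}
Gilboa, I. and D. Schmeidler (1995): ``Case-Based Decision Theory,'' \emph{Quarterly Journal of Economics}, 110, 605--639.

\bibitem[He and Libgober(2022)]{HLwp}
He, K. and J. Libgober (2022): ``Evolutionarily Stable (Mis)specifications: Theory and Applications,'' arXiv:2012.15007, version of August 2022.

\bibitem[He and Libgober(2025)]{HL}
He, K. and J. Libgober (2025): ``Misspecified Learning and Evolutionary Stability,'' \emph{Journal of Economic Theory}, article 106082; arXiv:2509.16067.

\bibitem[Nyarko(1991)]{Nyarko}
Nyarko, Y. (1991): ``Learning in Mis-specified Models and the Possibility of Cycles,'' \emph{Journal of Economic Theory}, 55, 416--427.

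\bibitem[Robson and Samuelson(2011)]{RS}
Robson, A.~J. and L. Samuelson (2011): ``The Evolutionary Foundations of Preferences,'' in \emph{Handbook of Social Economics}, vol.~1, North-Holland, 221--310.

\bibitem[Simon(1955)]{Simon}
Simon, H.~A. (1955): ``A Behavioral Model of Rational Choice,'' \emph{Quarterly Journal of Economics}, 69, 99--118.

\bibitem[Tamatsukuri and Takahashi(2018)]{TT}
Tamatsukuri, A. and T. Takahashi (2018): ``Guaranteed Satisficing and Finite Regret: Analysis of a Cognitive Satisficing Value Function,'' arXiv:1812.05795.

\bibitem[von Neumann and Morgenstern(1944)]{vNM}
von Neumann, J. and O. Morgenstern (1944): \emph{Theory of Games and Economic Behavior}, Princeton University Press.

\bibitem[von Stengel and Zamir(2010)]{vSZ}
von Stengel, B. and S. Zamir (2010): ``Leadership Games with Convex Strategy Sets,'' \emph{Games and Economic Behavior}, 69, 446--457.

\end{thebibliography}

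\newpage
\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:proof}

The true conjecture makes \eqref{eq:fit} zero, so residents may always hold it. Under situation identifiability it is their only minimizer, and every EZ then satisfies
\begin{equation}\label{eq:res}
a_{AB}\in\BR_G(a_{BA})\quad\text{and}\quad U_G(a_{AA},a_{AA})\le v_G^{\NE}\qquad\text{for all }G.
\end{equation}
Let $m$ and $M$ be the smallest and largest true payoffs. Entrant fitness minus resident fitness is within $\epsilon(M-m)$ of
\begin{equation}\label{eq:gap}
(1-\epsilon)\sum_G q_G\bigl[U_G(a_{BA},a_{AB})-U_G(a_{AA},a_{AA})\bigr].
\end{equation}

\medskip
\noindent\textbf{Part 1.} \emph{The model.} There are at least two strategies, since otherwise $v^{\NE}=v^{*}$. Uniqueness of the Stackelberg strategy therefore gives $m<\bar v_G\le v_G^{*}\le M$ for each $G$. Choose $s_G\in(m,v_G^{*})$ so that no true payoff, from any situation, lies in $[s_G,v_G^{*})$. Since $m<s_G<M$, some mixture $Q_G$ of all the true distributions, with strictly positive weights, has expected utility $s_G$. Every true distribution $P$ satisfies
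\begin{equation}\label{eq:Q}
0<D(P\,\|\,Q_G)<\infty.
\end{equation}
Indeed, $P\ne Q_G$ because $s_G$ is not a true payoff, and $D(P\,\|\,Q_G)\le\ln(1/\lambda)$ if $P$ has weight $\lambda$ in the mixture.

Give the entrants one conjecture for each $(a,r,G)\in\A^2\times\cG$:
\[
F_{a,r,G}(a',r'):=\begin{cases}F^{\bullet}(a,r,G)&\text{if }(a',r')=(a,r),\\ Q_G&\text{otherwise.}\end{cases}
\]
This model inherits the support condition from $\cF^{\bullet}$, because $Q_G$ has positive density wherever a true distribution does.

\smallskip
\emph{Beliefs.} Fix a situation $G$ and any play $(a_{BA},a_{AB},a_{BB})=(a,r,c)$. The entrants minimize
\[
(1-\epsilon)\,D\bigl(F^{\bullet}(a,r,G)\,\|\,F(a,r)\bigr)+\epsilon\,D\bigl(F^{\bullet}(c,c,G)\,\|\,F(c,c)\bigr).
\]
For $F=F_{a,r,G}$, the first divergence is zero. The second is zero if $(c,c)=(a,r)$ and is finite by \eqref{eq:Q} otherwise. For any other $F$ in the model, $F(a,r)$ is either some $Q_{G'}$, or $F^{\bullet}(a,r,G')$ with $G'\ne G$. The first divergence is then positive, by \eqref{eq:Q} or by situation identifiability. There are finitely many tuples $(a,r,c,G,F)$. So for all $\epsilon$ below a single threshold, $F_{a,r,G}$ is the unique minimizer, whatever the play and the situation. Take $\epsilon$ below this threshold.

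\smallskip
\emph{Behavior.} Under $F_{a,r,G}$, playing $a$ against $r$ pays $U_G(a,r)$, and every deviation pays $s_G$. By the choice of $s_G$,
\begin{equation}\label{eq:sat}
a\text{ is optimal against }r\text{ under }F_{a,r,G}\iff U_G(a,r)\ge v_G^{*}.
\end{equation}
By \eqref{eq:res}, \eqref{eq:gap} and \eqref{eq:sat}, the entrants' fitness advantage in every EZ is at least
\[
(1-\epsilon)\,q\cdot(v^{*}-v^{\NE})-\epsilon(M-m).
\]
We have $v^{*}\ge v^{\NE}$, with strict inequality in some coordinate. For any full-support $q$, the bound is therefore positive for all small $\epsilon$.

\smallskip
\emph{Existence.} In situation $G$, choose $a$ and $r\in\BR_G(a)$ with $U_G(a,r)=v_G^{*}$. Let residents hold the true conjecture, play a symmetric Nash equilibrium with each other, and play $r$ against entrants. Let entrants hold $F_{a,r,G}$ and play $a$ against everyone. Both beliefs minimize \eqref{eq:fit}, and residents best respond. By \eqref{eq:sat}, $a$ is optimal against $r$. If $a\ne r$, then $a$ is also optimal against $a$, because $F_{a,r,G}$ says that every strategy pays $s_G$ against $a$. So this is an EZ.

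\medskip
\noindent\textbf{Part 2.} \emph{The distribution.} The set $V$ is finite, and it is nonempty because any constant correspondence $b$ has finite $v^b$. Write $x_+:=\max\{x,0\}$. Let $u$ minimize the differentiable function $\sum_G(v_G^{\NE}-u_G)_+^2$ over the convex hull of $V$, and put $w_G:=(v_G^{\NE}-u_G)_+$. By hypothesis, $w\ne0$. The gradient at $u$ is $-2w$, so the first-order condition gives
\[
w\cdot v\;\le\;w\cdot u\;=\;w\cdot v^{\NE}-\|w\|^2\;<\;w\cdot v^{\NE}\qquad\text{for all }v\in V.
\]
The finitely many strict inequalities $w\cdot v<w\cdot v^{\NE}$ survive adding a small positive constant to every coordinate of $w$. Normalizing, we obtain a full-support $q$ with $q\cdot v<q\cdot v^{\NE}$ for all $v\in V$.

\smallskip
\emph{No invasion.} Suppose $\cF^{\bullet}$ were fragile under $q$ against a singleton model with best-response correspondence $b$. Then some EZ exists. Its matches between entrants supply a strategy $c\in b(c)$. Its matches between the groups show, by \eqref{eq:res}, that $v^{b}$ is finite. This is the only use of situation identifiability in Part 2, which accounts for the last sentence of the theorem.

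In each situation $G$, let residents hold the true conjecture and play their best symmetric Nash equilibrium with each other. Let $(a_{BA},a_{AB})$ attain $v_G^{b}$, and let $a_{BB}=c$. The entrants have only one conjecture, so this is an EZ for every $\epsilon$. By \eqref{eq:gap}, their fitness advantage tends to $q\cdot(v^{b}-v^{\NE})<0$ as $\epsilon\to0$. This contradicts fragility. \qed

\subsection{Verification of Example \ref{ex:ident}}\label{app:ident}

The unique best responses to strategies $1,2,3,4$ are $1,2,4,1$ in situation 1 and $1,2,1,1$ in situation 2. Against them, the four strategies earn $2,3,4,0$ in situation 1 and $2,1,0,0$ in situation 2. So $v^{\NE}=(3,2)$, and the Stackelberg strategies are unique.

Every $v^b\in V$ has $v_2^{b}\le2$. Equality requires $1\in b(1)$, and then $v_1^{b}\le2$. Any $u$ in the convex hull of $V$ with $u_2\ge2$ therefore has $u_1\le2<3$, so the convex hull condition holds.

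Now let $b(1)=\{2\}$ and $b(2)=b(3)=b(4)=\{3\}$. This correspondence is induced by the singleton model in which $F(a,r)$ is normal with variance $1$ and with mean $1$ if $a\in b(r)$ and $0$ otherwise.

Consider any EZ and either situation. Under any belief, residents answer $1,2,4$ with $1,2,1$, to which entrants respond with $2,3,2$. Hence $a_{BA}\notin\{1,2,4\}$, so $a_{BA}=3$. Residents answer $3$ with $1$ or $4$, and $3\notin b(1)$, so $a_{AB}=4$. Entrants thus earn $4$ against residents, while residents earn at most $3$ against each other. By \eqref{eq:gap}, entrants have strictly higher fitness for small $\epsilon$, under every $q$.

An EZ exists for every $\epsilon$. In both situations, let $(a_{AA},a_{AB},a_{BA},a_{BB})=(1,4,3,3)$ and let residents believe that the situation is 1. All strategies are optimal given the beliefs. Residents see only the profiles $(1,1)$ and $(4,3)$, at which the two situations agree, so their belief fits exactly.

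\subsection{Verification of Example \ref{ex:infinite}}\label{app:infinite}

In both situations, the unique best responses to $\alpha,\beta,t,\gamma$ are $\alpha,\beta,\gamma,\alpha$. Against them, these strategies earn
\[
(0,-1),\qquad(-1,0),\qquad(t,-t^2),\qquad(-2,-2).
\]
So $v^{\NE}=(0,0)$, and the unique Stackelberg strategies are $t=1$ in situation 1 and $\beta$ in situation 2.

Best responses do not depend on the situation, so each $v^{b}\in V$ is coordinatewise at most one of the displayed vectors. A convex combination of the displayed vectors with nonnegative second coordinate must equal $(-1,0)$. The convex hull condition therefore holds.

Given a full-support $q$, choose $t\in(0,1]$ with $q_1t-q_2t^2>0$. Take the singleton model in which $F(a,r)$ is normal with variance $1$ and with mean $1$ if $a=t$ and $0$ otherwise. In its EZs, residents hold the true conjecture, $a_{BA}=a_{BB}=t$, $a_{AB}=\gamma$, and $a_{AA}\in\{\alpha,\beta\}$. Every such specification is an EZ for every $\epsilon$. Entrants average $q_1t-q_2t^2>0$ against residents, and residents earn at most $0$ against each other. All true payoffs lie in $[-2,2]$, so the estimate \eqref{eq:gap} still applies and gives fragility.

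\end{document}
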